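\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\supm}{^{(m)}}
\newcommand{\trans}{^{\mathsf T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\hq}{\widehat{q}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\hb}{\widehat{b}}
\newcommand{\hr}{\widehat{r}}
\newcommand{\hI}{\widehat{I}}
\newcommand{\hW}{\widehat{W}}
\newcommand{\bq}{\bar{q}}
\newcommand{\bh}{\bar{h}}
\newcommand{\bb}{\bar{b}}

\title{A Short Proof of Asymptotic Normality for\\ Multi-source Stable Variable Importance}
\author{Claude}
\date{Autonomous unpublished manuscript}

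\begin{document}
\maketitle

\begin{abstract}
The stable importance of an exposure is the largest predictive gain that a shared effect
can guarantee on each of several data sources. The main theorem of Wang, Si, Guo and Liu
states that a cross-fitted adversarial estimator of this quantity is asymptotically normal
when the learners converge at rate $o_p(n^{-1/4})$. We give a short proof that traps the
bias between two deterministic inequalities. It treats the cases with and without
confounders together, and it uses no minimax theorem, no recovery of the support of the
adversarial weights, and no Taylor expansion of the empirical objective. The statement
itself needs a correction. The weights are chosen on the training sample, and we give a
logistic example in which all the printed assumptions hold but the estimator is
inconsistent. We therefore add a condition on over-fitting, which holds whenever the
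training rewards are within $o_p(n^{-1/4})$ of their population values. Given the other
hypotheses, this condition is also necessary for the conclusion.

\vspace{0.3cm}
\noindent\textbf{Keywords:} Variable importance; Maximin value; Cross-fitting; Quadratic
growth; Group distributionally robust learning.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

The importance of an exposure $X$ for an outcome $Y$ can be measured by how much $X$
improves a prediction that already uses covariates $Z$. When data come from several
populations, one may ask how much improvement a common effect of $X$ delivers on all of
them. \citet{wang}, abbreviated below as WSGL, define this maximin gain $I_X^*$ and
propose the cross-fitted estimator MIMAL for it. Their main result is a central limit
theorem for the estimator, stated without $Z$ in their Theorem 2 and with $Z$ in their
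Theorem 3.

The difficulty lies in the weights that an adversary places on the sources. They are
learned together with a slowly converging predictor, and their limit may lie on the
boundary of the simplex. The proof laid out in Sections 3.1 and 4 of WSGL obtains a saddle
point from Sion's theorem and establishes Neyman orthogonality for perturbations that
preserve the support of the weights. It then needs convergence rates for the fitted saddle
point, recovery of that support with a separate edge case, and a second-order expansion of
the empirical reward. Our aim is to replace this chain by inequalities that hold on the
whole simplex.

\subsection{Related works}

Our argument draws on two bodies of work.

\paragraph{Inference with learned predictors.}
For a single source, \citet[Theorem 2]{williamson} prove asymptotic linearity of
cross-fitted predictiveness from a quadratic bound on the excess risk and mean-square
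consistency of the loss. Our treatment of the held-out fold is the standard conditioning
argument used there and in \citet{chernozhukov}. \citet{sagawa} observed that group
distributionally robust training loses its effect when the model can fit the training data
perfectly. Our counterexample exploits the same phenomenon.

\paragraph{Maximin problems and their stability.}
Maximin effects go back to \citet{meinshausen}. Limit laws for minimax values over compact
finite-dimensional sets are derived by the functional delta method in \citet{shapiro} and
\citet{meitz}; these results do not cover general learners. Turning quadratic growth into
a perturbation bound is a classical device \citep{bonnans}. Growth of Lagrangian dual
functions has been studied under other hypotheses by \citet{necoara} and \citet{guigues},
and \citet{mordukhovich} discuss the link between uniqueness of multipliers and error
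bounds. We prove the version that we need directly. We also borrow the envelope argument
of \citet{danskin}, and the Baire category argument for second-order bounds on convex
functions, for which see \citet{borwein}.

\subsection{Our results and contributions}

Theorem \ref{thm:main} gives all the conclusions of Theorems 2 and 3 of WSGL, including
the degenerate case $I_X^*=0$, for the same estimator and with the same learning rates.
The key observation is that the best achievable reward, viewed as a function of the
weights, grows quadratically as soon as its minimizer is unique. Testing a single convex
combination of two predictors shows this. The rate of the weights and the size of the bias
then follow from one chain of inequalities, in which zero weights need no special
treatment. Strict convexity in the weights is relaxed to uniqueness, and derivatives are
never interchanged with expectations. No result of WSGL is used.

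We do not prove the statement exactly as printed, because it is false
(Proposition \ref{prop:example}). We make its regularity conventions explicit
(Remark \ref{rem:conventions}) and add Assumption \ref{asm:optimism} on over-fitting.
Proposition \ref{prop:necessary} shows that this assumption excludes only cases in which
the conclusion fails. The two propositions play no part in the proof of the theorem.

\subsection{Outline of the Paper}

Sections \ref{sec:setup} and \ref{sec:method} describe the target and its estimator.
Section \ref{sec:theory} states the results, and Section \ref{sec:discussion} discusses
them. Appendix \ref{app:main} contains the entire proof of the theorem, and
Appendix \ref{app:sharp} proves the two propositions.

\section{Setup and Framework}\label{sec:setup}

We observe $M$ independent samples. Sample $m$ consists of $n_m$ independent copies of
$(Y\supm,X\supm,Z\supm)$, where $n=n_1\to\infty$ and $n_m/n\to\bar\rho_m\in(0,\infty)$.
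The operators $\E\supm$ and $\hE\supm$ are the population and sample means on source $m$;
fitted functions are held fixed under $\E\supm$. We write $\Delta^M$ for the probability
simplex, $|\cdot|$ for the Euclidean norm, and $a_+=\max(a,0)$.

Let $\cF\ni0$ be a class of functions of $(X,Z)$, and let $\cG^{(1)},\ldots,\cG^{(M)}$ be
classes of functions of $Z$, all convex and bounded in $L^2$. A predictor is an element of
\[
\cH=\big\{h=(f+g^{(1)},\ldots,f+g^{(M)}):f\in\cF,\ g\supm\in\cG\supm\big\},
\qquad \|h\|^2=\sum_m\E\supm(h\supm)^2 .
\]
A baseline is an element of $\cG=\cG^{(1)}\times\cdots\times\cG^{(M)}\subset\cH$. Fit is
scored by a real-valued function $\ell(y,u)$ that is concave in $u$, and we abbreviate
$\ell_m(h)=\ell\{Y\supm,h\supm(X\supm,Z\supm)\}$. Let $\bb\in\cG$ maximize each
$\E\supm\ell_m(b)$ over $\cG$. Define the reward vector $r=(r_1,\ldots,r_M)\trans$, the
weighted reward and its optimum by
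\[
r_m(h)=\E\supm\{\ell_m(h)-\ell_m(\bb)\},\qquad R(q,h)=q\trans r(h),\qquad
\lambda(q)=\sup_{h\in\cH}R(q,h).
\]
The stable variable importance is
\[
I_X^*=\sup_{h\in\cH}\min_{q\in\Delta^M}R(q,h).
\]
The problem without $Z$ is the special case $\cG=\{0\}$.

\section{Method}\label{sec:method}

We recall Algorithm 1 of WSGL. Split each sample into a fixed number $K\geq2$ of equal
folds. Let $\hE\supm_{[k]}$ and $\hE\supm_{[-k]}$ be the means over fold $k$ and over its
complement. Using the complement only, fit a baseline $\hb\in\cG$ and form the training
rewards
\[
\hr_m(h)=\hE\supm_{[-k]}\{\ell_m(h)-\ell_m(\hb)\}.
\]
Let $(\hq,\hh)$ be a saddle point of $q\trans\hr(h)$ over $\Delta^M$ and a machine learning
(ML) class $\widetilde\cH_n\subset\cH$:
\begin{equation}\label{eq:saddle}
\hq\trans\hr(h)\leq\hq\trans\hr(\hh)\leq q\trans\hr(\hh)
\qquad\text{for all }q\in\Delta^M,\ h\in\widetilde\cH_n .
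\end{equation}
The dependence of $\hb$, $\hq$ and $\hh$ on $k$ is left implicit. The estimator is
\[
\hI_X=\frac1K\sum_{k=1}^K\hI_{X,[k]},\qquad
\hI_{X,[k]}=\sum_m\hq_m\,\hE\supm_{[k]}\hW_m,\qquad \hW_m=\ell_m(\hh)-\ell_m(\hb).
\]

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Asymptotic normality}

The first four assumptions come from WSGL. Conditions on fitted quantities are imposed in
every fold.

\begin{assumption}[Unique weights]\label{asm:unique}
The function $\lambda$ has a unique minimizer $\bq$ on $\Delta^M$.
\end{assumption}

\begin{assumption}[Lipschitz maximizers]\label{asm:lipschitz}
There are maximizers $h_q$ of $R(q,\cdot)$ over $\cH$ such that $q\mapsto h_q$ is
Lipschitz.
\end{assumption}

Put $\bh=h_{\bq}$ and $W_m=\ell_m(\bh)-\ell_m(\bb)$. We take the norm bounds on the classes
to be slack at the optima, so that $\bh$ and $\bb$ are interior points of $\cH$ and $\cG$
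relative to their closed affine hulls.

\begin{assumption}[Regularity]\label{asm:regular}
Each $r_m$ is finite and continuous on $\cH$, and strictly concave in $h\supm$. Each
$\ell_m(h)$ is square integrable for $h\in\cH$ near $\bh$ and for $h\in\cG$ near $\bb$.
The function $R(\bq,\cdot)$ on $\cH$ is twice differentiable at $\bh$ along every line, and
so is each $r_m$ on $\cG$ at $\bb$.
\end{assumption}

\begin{assumption}[Learning rates]\label{asm:rate}
$\|\hh-h_{\hq}\|+\|\hb-\bb\|=o_p(n^{-1/4})$.
\end{assumption}

Assumption \ref{asm:unique} weakens their strict convexity Assumptions 2 and $2'$.
Assumption \ref{asm:lipschitz} is their 5 and $5'$, and Assumption \ref{asm:regular}
collects what we need from their 3, $3'$ and $4'$. By \eqref{eq:saddle}, $\hh$ is the
ordinary ML fit on the mixture $\hq$. Assumption \ref{asm:rate} is therefore their uniform
rate condition 6 or $6'$ evaluated at $q=\hq$, together with $7'$. It assumes nothing about
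the convergence of $\hq$.

\begin{remark}[Conventions]\label{rem:conventions}
Like WSGL, we treat the fitted pair as a saddle point. Three further points are implicit or
stated differently there. First, their classes are $L^2$ balls of large radius, which we
read as containing the fits and being slack at the optima. Some such reading is needed even
for $M=1$: with squared error, $Y\sim N(2,1)$, $\cF$ the constants in $[-1,1]$ and an ML
class of constants in $[-1,1-n^{-1/3}]$, the bias has order $n^{-1/3}$. Second, they state
concavity for the expected score. We ask it of $\ell(y,\cdot)$, which is true of every
score they consider and is used to pass from finite second moments to mean-square
continuity. Third, we impose the moment condition at the baseline as well as at $\bh$,
since both enter the variance.
\end{remark}

The added assumption concerns the optimism $\Gamma=\hr(\hh)-r(\hh)$ of the training rewards.

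\begin{assumption}[Optimism]\label{asm:optimism}
For some nonnegative $\varepsilon_n=o_p(n^{-1/4})$,
\[
(\bq-\hq)\trans\Gamma\leq\varepsilon_n\big(|\hq-\bq|+\varepsilon_n\big).
\]
\end{assumption}

By the Cauchy--Schwarz inequality, this holds whenever $|\Gamma|=o_p(n^{-1/4})$. A uniform
law of large numbers at that slow rate for the scores of the ML classes is enough, so the
classes need not be Donsker.

Our first lemma turns the qualitative Assumption \ref{asm:regular} into the usual Taylor
bounds.

\begin{lemma}[Local bounds]\label{lem:local}
Under Assumptions \ref{asm:unique}--\ref{asm:regular}, $r$ is Lipschitz near $\bh$.
Moreover, there is a constant $C$ such that, for all $m$, all $h\in\cH$ near $\bh$ and all
$b\in\cG$ near $\bb$,
\begin{align}
|R(\bq,h)-R(\bq,\bh)|+\E\supm\{\ell_m(h)-\ell_m(\bh)\}^2&\leq C\|h-\bh\|^2,
\label{eq:local-h}\\
|r_m(b)|+\E\supm\{\ell_m(b)-\ell_m(\bb)\}^2&\leq C\|b-\bb\|^2.\label{eq:local-b}
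\end{align}
\end{lemma}

The second lemma contains everything we need to know about the population game.

\begin{lemma}[Two deterministic inequalities]\label{lem:game}
Under Assumptions \ref{asm:unique}--\ref{asm:regular}, $I_X^*=\lambda(\bq)$. There are
constants $c,C>0$ such that, for all $q\in\Delta^M$ and all $h\in\cH$ near $\bh$,
\begin{gather}
c|q-\bq|^2\leq\lambda(q)-I_X^*\leq(q-\bq)\trans r(h_q),\label{eq:growth}\\
R(q,h)-I_X^*\geq-C\big(|q-\bq|^2+\|h-\bh\|^2\big).\label{eq:lower}
\end{gather}
\end{lemma}

The lemma is used as follows. At $q=\hq$, optimality of the fitted weights makes the right
side of \eqref{eq:growth} at most $o_p(n^{-1/4})|\hq-\bq|+o_p(n^{-1/2})$. Comparison with
the left side gives both the rate of $\hq$ and an upper bound on the bias
$R(\hq,\hh)-I_X^*$. Inequality \eqref{eq:lower} bounds the bias from below. What remains is
an average over a held-out fold.

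\begin{theorem}\label{thm:main}
Under Assumptions \ref{asm:unique}--\ref{asm:optimism},
\begin{equation}\label{eq:linear}
\hI_X-I_X^*=\sum_m\bq_m(\hE\supm-\E\supm)W_m+o_p(n^{-1/2}).
\end{equation}
In particular, $\hI_X$ is consistent and
\begin{equation}\label{eq:clt}
\sqrt n(\hI_X-I_X^*)\leadsto N(0,\sigma^2),\qquad
\sigma^2=\sum_m\bq_m^2\operatorname{Var}(W_m)/\bar\rho_m .
\end{equation}
If $I_X^*=0$, then $\sigma^2=0$ and $\hI_X=o_p(n^{-1/2})$.
\end{theorem}

\begin{remark}[Other function classes]
Apart from square integrability of $W_m$, the proof uses interiority, pointwise concavity,
and the moment and differentiability conditions only through Lemma \ref{lem:local}. The
theorem thus also holds when the conclusions of that lemma are checked directly. For
example, take the squared error, logistic or Poisson score, uniformly bounded classes, and
bounded $\E\supm(Y^2\mid X,Z)$. Taylor's formula then gives those conclusions, provided
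the first derivatives of $R(\bq,\cdot)$ at $\bh$ and of $r_m|_{\cG}$ at $\bb$ vanish.
\end{remark}

\subsection{Necessity of the optimism condition}

Assumption \ref{asm:optimism} can be neither weakened nor deduced from the others.

\begin{prop}\label{prop:necessary}
Under Assumptions \ref{asm:unique}--\ref{asm:rate}, the limit \eqref{eq:clt} holds if and
only if Assumption \ref{asm:optimism} holds.
\end{prop}

\begin{prop}\label{prop:example}
There is a logistic problem with two sources, no $Z$ and a convex ML class that satisfies
Assumptions 1--6 of WSGL, as well as Assumptions \ref{asm:unique}--\ref{asm:rate} and the
conventions above, in which $\hI_X$ converges in probability to a constant larger than
$I_X^*>0$.
\end{prop}

In the example the learner memorizes noise on a set of tiny measure. This is invisible in
$L^2$, but it changes which source looks hardest during training. Cross-fitting does not
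help, because the held-out fold is then evaluated with the wrong weights. The example also
contradicts the convergence of $\hq$ asserted in Lemma 2 of WSGL.

\section{Conclusion and Discussion}\label{sec:discussion}

The central limit theorem for MIMAL follows from two inequalities for the population game
and one application of Chebyshev's inequality. The argument also identifies what several
sources demand of a learner beyond the single-source rate: its training rewards must be
accurate enough to select the weights. It would be interesting to know whether selecting
the weights on a separate fold can remove this demand. When the optimal weights are not
unique, non-normal limits occur already in parametric problems \citep{meitz}, and we have
not treated that case.

\appendix

\section{Proof of the Main Theorem}\label{app:main}

\subsection{Proof of Lemma \ref{lem:local}}

A continuous concave function on an open convex subset of a Banach space is locally
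Lipschitz \citep[Proposition 1.6]{phelps}. This gives the first claim.

Let $\bh+V$ be the closed affine hull of $\cH$. Choose a closed ball $B\subset V$ about $0$
such that $\bh+B\subset\cH$ and the scores are square integrable on $\bh+B$. For $u\in B$,
put
\[
D(u)=\{R(\bq,\bh)-R(\bq,\bh+u)\}+\sum_m\E\supm\{\ell_m(\bh)-\ell_m(\bh+u)\}_+^2 .
\]
Each term is nonnegative, convex and lower semicontinuous, the expectations by Fatou's
lemma. For fixed $u$ we have $D(tu)=O(t^2)$ as $t\downarrow0$. For the first term this is
Taylor's formula at an interior maximum. For the others it follows from concavity, since
$\ell_m(\bh)-\ell_m(\bh+tu)\leq t\{\ell_m(\bh)-\ell_m(\bh+u)\}$ for $0\le t\le1$. Hence
\[
U=\{u\in B:D(tu)\leq t^2\text{ for all }|t|\leq1\}
\]
is closed, convex and symmetric, and $V=\bigcup_{j\geq1}jU$. By Baire's theorem $U$ has an
interior point, so it contains a closed ball of some radius $a>0$ about $0$. Thus
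$D(u)\leq\|u\|^2/a^2$ for $\|u\|\leq a$. Concavity also gives
$\ell_m(\bh+u)-\ell_m(\bh)\leq\ell_m(\bh)-\ell_m(\bh-u)$, so the left side of
\eqref{eq:local-h} at $h=\bh+u$ is at most $D(u)+D(-u)$.

The same argument with $(\cG,\bb,\sum_mr_m)$ in place of $(\cH,\bh,R(\bq,\cdot))$ gives
\eqref{eq:local-b}, because $r_m\leq0=r_m(\bb)$ on $\cG$. \qed

\subsection{Proof of Lemma \ref{lem:game}}

Since $\lambda(q)=q\trans r(h_q)$ and $\lambda(\bq)\geq\bq\trans r(h_q)$,
\[
0\leq\lambda(q)-\lambda(\bq)\leq(q-\bq)\trans r(h_q).
\]
Apply this at $\bq+t(q-\bq)$, divide by $t$ and let $t\downarrow0$ to get
$(q-\bq)\trans r(\bh)\geq0$. Thus $R(\bq,h)\leq\lambda(\bq)\leq R(q,\bh)$ for all $q$ and
$h$. This proves $I_X^*=\lambda(\bq)$ and the upper bound in \eqref{eq:growth}. It also
gives
\[
R(q,h)-I_X^*\geq R(q,h)-R(q,\bh)
=\{R(\bq,h)-R(\bq,\bh)\}+(q-\bq)\trans\{r(h)-r(\bh)\},
\]
and \eqref{eq:lower} follows from Lemma \ref{lem:local}.

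For the lower bound in \eqref{eq:growth}, let
$Q=\{p\in\Delta^M:p_m=0<\bq_m\text{ for some }m\}$. This compact set omits $\bq$, and
$\lambda$ is continuous, so $\lambda\geq I_X^*+\kappa$ on $Q$ for some $\kappa>0$. Given
$q\neq\bq$, the ray from $\bq$ through $q$ leaves the simplex at a point $p\in Q$. Write
$q=(1-t)\bq+tp$, where $|q-\bq|/2\leq t\leq1$, and test the predictor
\[
h=(1-st)\bh+st\,h_p
\]
for a small constant $s>0$. Concavity and $R(p,\bh)\geq I_X^*$ give
$R(p,h)\geq I_X^*+st\kappa$. As $\cH$ is bounded, \eqref{eq:local-h} gives
$R(\bq,h)\geq I_X^*-C's^2t^2$, with $C'$ independent of $q$ and $s$. Therefore
\[
\lambda(q)\geq(1-t)R(\bq,h)+tR(p,h)\geq I_X^*+(s\kappa-C's^2)t^2,
\]
and it suffices to fix $s<\kappa/C'$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{The bias.}
Fix a fold, and put $d=|\hq-\bq|$ and $\xi=\varepsilon_n+|r(h_{\hq})-r(\hh)|$. By
\eqref{eq:saddle}, $(\hq-\bq)\trans\hr(\hh)\leq0$. Hence \eqref{eq:growth} and
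Assumption \ref{asm:optimism} give
\begin{equation}\label{eq:chain}
cd^2\leq\lambda(\hq)-I_X^*\leq(\hq-\bq)\trans\{r(h_{\hq})-\hr(\hh)\}\leq\xi(d+\xi),
\end{equation}
so $d$ is at most a constant times $\xi$. The set $\{h_q:q\in\Delta^M\}$ is compact, $r$ is
continuous and $\|\hh-h_{\hq}\|=o_p(1)$, so $\xi=o_p(1)$. Consequently $d=o_p(1)$, and both
$h_{\hq}$ and $\hh$ tend to $\bh$ in probability. Since $r$ is Lipschitz near $\bh$,
Assumption \ref{asm:rate} now gives $\xi=o_p(n^{-1/4})$. The same rate follows for $d$
and, by Assumption \ref{asm:lipschitz}, for $\|\hh-\bh\|$. Using \eqref{eq:lower} on the
left, and $R(\hq,\hh)\leq\lambda(\hq)$ with \eqref{eq:chain} on the right, we obtain
\[
-C\big(d^2+\|\hh-\bh\|^2\big)\leq R(\hq,\hh)-I_X^*\leq\xi(d+\xi).
\]
Thus $R(\hq,\hh)=I_X^*+o_p(n^{-1/2})$.

\paragraph{The held-out fold.}
This step needs only $d=o_p(1)$ and Assumptions \ref{asm:unique}--\ref{asm:rate}. By
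Lemma \ref{lem:local},
\[
\E\supm\hW_m=r_m(\hh)-r_m(\hb)=r_m(\hh)+o_p(n^{-1/2}),\qquad
\E\supm(\hW_m-W_m)^2=o_p(1).
\]
Chebyshev's inequality, conditionally on the training data, gives
$(\hE\supm_{[k]}-\E\supm)(\hW_m-W_m)=o_p(n^{-1/2})$. As
$(\hE\supm_{[k]}-\E\supm)W_m=O_p(n^{-1/2})$ and $d=o_p(1)$, it follows that
\begin{equation}\label{eq:fold}
\hI_{X,[k]}=R(\hq,\hh)+\sum_m\bq_m(\hE\supm_{[k]}-\E\supm)W_m+o_p(n^{-1/2}).
\end{equation}
Averaging over $k$ proves \eqref{eq:linear}. The classical central limit theorem for the
$M$ independent samples then gives \eqref{eq:clt}.

\paragraph{The null case.}
If $I_X^*=0$, then $R(\bq,\bb)=0=\lambda(\bq)$, so both $\bb$ and $\bh$ maximize
$R(\bq,\cdot)$. Strict concavity forces $\bh\supm=\bb\supm$ whenever $\bq_m>0$. Hence every
$\bq_mW_m$ vanishes, and so does the sum in \eqref{eq:linear}. \qed

\section{Proofs of the Propositions}\label{app:sharp}

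\subsection{Proof of Proposition \ref{prop:necessary}}

Sufficiency is Theorem \ref{thm:main}. Suppose that \eqref{eq:clt} holds. In fold $k$, put
$d=|\hq-\bq|$, $\delta=\|\hh-h_{\hq}\|$ and $B_k=R(\hq,\hh)-I_X^*$.

\paragraph{The weights are consistent.}
For a small fixed $s>0$, concavity gives
\[
\ell_m(h)\leq\ell_m(\bh)+s^{-1}\big[\ell_m\{\bh+s(h-\bh)\}-\ell_m(\bh)\big].
\]
By \eqref{eq:local-h}, the positive parts of $\ell_m(h)$, $h\in\cH$, are therefore bounded
in $L^2$. If $h_j\to h$ in $\cH$, then $\ell_m(h_j)\to\ell_m(h)$ in probability, so the
positive parts converge in $L^1$. The means converge by continuity of $r_m$, so the
negative parts converge in $L^1$ by Scheff\'e's lemma. Thus $\ell_m:\cH\to L^1$ is
continuous, and $\hW_m$ lies within $o_p(1)$ of the compact set
$\{\ell_m(h_q)-\ell_m(\bb):q\in\Delta^M\}\subset L^1$. Cover this set by finitely many
small balls. The law of large numbers at their centers and the conditional Markov
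inequality give $(\hE\supm_{[k]}-\E\supm)\hW_m=o_p(1)$. Hence
\[
\hI_{X,[k]}=\lambda(\hq)+o_p(1)\geq I_X^*+cd^2+o_p(1).
\]
Consistency of $\hI_X$ forces $d=o_p(1)$ in every fold, so \eqref{eq:fold} holds.

\paragraph{The bias is negligible.}
For fixed $s\in(0,1)$, define $h'$ by $\hh=(1-s)h_{\hq}+sh'$. Then
$\|h'-\bh\|\leq Ld+\delta/s=o_p(1)$, where $L$ is the Lipschitz constant of $q\mapsto h_q$.
With probability tending to one, $h'\in\cH$, and concavity and Lemma \ref{lem:game} give
\[
B_k\geq(1-s)cd^2-sC'(d^2+\delta^2/s^2),
\]
where $C'$ does not depend on $s$. Taking $s$ small yields $B_k\geq cd^2/2-o_p(n^{-1/2})$.
By \eqref{eq:fold},
\[
\sqrt n(\hI_X-I_X^*)=S_n+T_n+o_p(1),\qquad S_n\leadsto N(0,\sigma^2),\quad
T_n=\frac{\sqrt n}{K}\sum_k(B_k)_+\geq0 .
\]
The variables $S_n$ and $S_n+T_n$ have the same limit law. The nonnegative variable
$\arctan(S_n+T_n)-\arctan S_n$ thus has mean tending to zero, and tightness of $S_n$ gives
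$T_n=o_p(1)$. It follows that $B_k=o_p(n^{-1/2})$, and then that $d$ and $\|\hh-\bh\|$ are
$o_p(n^{-1/4})$.

\paragraph{Conclusion.}
With probability tending to one, $\hq_m>0$ whenever $\bq_m>0$. By \eqref{eq:saddle}, every
index with $\hq_m>0$ minimizes $\hr_m(\hh)$, so on this event
$(\bq-\hq)\trans\hr(\hh)=0$. By \eqref{eq:local-h},
\[
(\bq-\hq)\trans\Gamma=B_k+\{I_X^*-R(\bq,\hh)\}=o_p(n^{-1/2}).
\]
Assumption \ref{asm:optimism} holds with $\varepsilon_n=|(\bq-\hq)\trans\Gamma|^{1/2}$. \qed

\subsection{Proof of Proposition \ref{prop:example}}

Take $n_1=n_2=n$ and $\ell(y,u)=yu-\log(1+e^u)$, and let $\cF$ be a large ball in
$L^2[-1,1]$. On source $m$, let $X$ have density $w_m$ on $[-1,0)$ and $1-w_m$ on $[0,1]$.
Let $Y$ be binary, with success probability $\pi_m$ if $X<0$ and $1/2$ otherwise. Set
\[
(w_1,w_2)=(1/4,3/4),\qquad(\pi_1,\pi_2)=(0.6,0.7).
\]
The ML class consists of the step functions $f:[-1,1]\to[-1,1]$ that are constant on
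$[-1,0)$ and satisfy $\int_0^1|f|\leq1/n$.

\paragraph{The assumptions hold.}
The ratio of the covariate densities lies in $[1/3,3]$, which gives the overlap
Assumption 1 of WSGL. The score is strictly concave with bounded first and second
derivatives, which gives their regularity and interchange Assumptions 3 and 4. Put
$w_q=\sum_mq_mw_m$ and $\pi_q=\sum_mq_mw_m\pi_m/w_q$. Pointwise maximization shows that
\[
h_q(x)=\operatorname{logit}(\pi_q)\,\mathbf 1\{x<0\},\qquad\lambda(q)=w_q\psi(\pi_q),
\]
where $\psi(\pi)=\pi\log(2\pi)+(1-\pi)\log(2-2\pi)$. So $h_q$ is interior to $\cF$ and
Lipschitz in $q$ (their Assumption 5). Since $\psi$ is strictly convex and $q\mapsto\pi_q$
is injective, Jensen's inequality shows that $\lambda$ is strictly convex (their
Assumption 2). Both factors of $\lambda$ increase with $q_2$, so $\bq=(1,0)$ and
$I_X^*=\psi(0.6)/4\approx0.005$.

On $[-1,0)$, any empirical maximizer for the mixture $q$ equals the logit of a weighted
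success frequency, truncated to $[-1,1]$. As $0<\operatorname{logit}(\pi_q)<0.85$, this is
$\operatorname{logit}(\pi_q)+O_p(n^{-1/2})$ uniformly in $q$. On $[0,1]$ it satisfies
$\int_0^1f^2\leq1/n$. Their Assumption 6 therefore holds with the rate $O_p(n^{-1/2})$.

\paragraph{The estimator is inconsistent.}
The training covariates are almost surely distinct. Using narrow steps, choose $f^\circ$ in
the ML class with $f^\circ(x_i)=2y_i-1$ at every training point $x_i\geq0$ of either source,
and with the best constant for source 2 on $[-1,0)$. Then $f^\circ$ maximizes $\hr_2$. Each
memorized point gains $\gamma=\log\{2/(1+e^{-1})\}\approx0.380$ over the null model. In
probability,
\[
\hr_1(f^\circ)\to\tfrac14(0.6\log1.4+0.4\log0.6)+\tfrac34\gamma>0.28,\qquad
\hr_2(f^\circ)\to\tfrac34\psi(0.7)+\tfrac14\gamma<0.16 .
\]
With probability tending to one, then,
$q\trans\hr(f^\circ)>\hr_2(f^\circ)=\max_f\hr_2(f)$ whenever $q_1>0$. On this event
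$((0,1),f^\circ)$ is a saddle point, and every saddle point has $\hq=(0,1)$. The fitted
predictor therefore tends to $h_{(0,1)}$ in $L^2$. The fitted scores are bounded, so the
conditional Chebyshev inequality gives, in probability,
\[
\hI_X\to\lambda\{(0,1)\}=\tfrac34\psi(0.7)\approx0.062 .
\]
This limit exceeds $I_X^*$. \qed

\end{document}
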